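\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\U}{{\mathbb U}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Hb}{{\mathbb H}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tri}{\triangleq}

\begin{document}

\title{Necessary Conditions for Team Optimality with Decentralized Noisy Information Structures via a Single Pay-Off Identity}
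\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the necessary conditions of Charalambous and Ahmed for team and person-by-person optimality of relaxed strategies in stochastic differential decision systems with decentralized noisy observations. As in their work, the coefficients are once continuously differentiable in the state, the derivatives of the state and observation coefficients are bounded, and so is the observation drift.

The proof applies It\^o's rule to one scalar process, under the probability measure of the competing strategy. This gives an exact formula for the increment of the pay-off, which contains no increment of the Girsanov density. No variational equation is needed.

Two corrections to the original statement are unavoidable. For pay-offs of quadratic growth, the initial state needs a third moment for the Hamiltonian inequalities, and a fourth for square integrability of the adjoint processes. We show that both exponents are sharp; for pay-offs of linear growth the second moment originally assumed is enough. We also show that the accompanying sufficiency assertion is false as stated, and we prove it under two additional hypotheses.
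\end{abstract}

\section{Introduction}

A team is a group of decision makers who share one pay-off but not their information. The static theory is due to Marschak and Radner \cite{MR}. Witsenhausen \cite{Wit} observed that a change of measure can make the observations of a dynamic team independent of its decisions. Charalambous and Ahmed \cite{CA} carried this idea to continuous time by Girsanov's theorem, for the problem of minimizing
\begin{equation}
J(u)=\E^u\Big\{\int_0^T \ell(t,x(t),u_t)\,dt+\varphi(x(T))\Big\} \label{J}
\end{equation}
subject to
\begin{align}
dx(t)&=f(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\qquad x(0)=x_0, \label{state}\\
dy^i(t)&=h^i(t,x(t),u_t)\,dt+D^{i,\frac12}(t)\,dB^{i,u}(t),\qquad i=1,\ldots,N. \label{obs}
\end{align}
Here $u=(u^1,\ldots,u^N)$, and $u^i$ is a relaxed strategy based on $y^i$. Their main result \cite[Theorems 4 and 5]{CA} is a minimum principle: at a team optimum, each member minimizes the conditional expectation of a common Hamiltonian, given that member's information. It extends the principles for one partially informed controller \cite{Ben,BEK,Tang}.

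The derivation in \cite{CA} adjoins the Girsanov density $\Lambda^u$ to the state and differentiates the enlarged state with respect to the strategy. It then solves the variational equation by transition operators, and obtains the adjoint processes from the Riesz representation theorem. Finally, these processes are identified with the solution of a backward equation.

The shortest route known to us, and the work closest to this paper, is that of Tang and Meng \cite[Lemma 2.3]{TM} and Meng, Shi and Tang \cite[Lemma 3.1]{MST}. They treat one controller, with mean-field and forward-backward dynamics respectively, and they already replace the variational equation by a formula for $J(u)-J(u^o)$. Their formula is computed under the measure of the candidate $u^o$. It therefore requires a second duality relation, for the increment $\Lambda^u-\Lambda^{u^o}$, and it has three remainder terms containing this increment. A quantitative estimate of the increment is needed as well \cite[Lemma 2.2]{TM}.

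We compute instead under the measure of the \emph{competitor} $u$. Let $Y$ be the pay-off to go of $u^o$, and $p$ its adjoint process. The whole calculation is that of the $\Pb^u$-drift of
\[
\int_0^t\ell(\tau,x^u(\tau),u_\tau)\,d\tau+Y(t)+\la p(t),x^u(t)-x^o(t)\ra .
\]
The second duality relation, the three remainder terms and the estimate of $\Lambda^u-\Lambda^{u^o}$ all disappear. One passage to the limit then gives the minimum principle.

Each half of this device is classical. Studying the pay-off to go of one strategy under the measure of another belongs to the martingale method of Davis and Varaiya \cite{DV} and Elliott \cite{Ell}. Pairing $p$ with the exact increment of the state is the usual proof of sufficiency \cite{Bis,YZ}. It also underlies the analysis of successive approximations \cite{KSS,JX}, where \cite{JX} uses a change of measure too. The adjoint equations are the known ones \cite{Tang,CA}. The simplification comes from joining the two halves in one process.

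The results of this paper are the following. They hold under Assumptions~\ref{ass}, in which $\gamma$ is the growth exponent of $\ell,\varphi$ and their gradients.

{\bf (1)} We prove the integrated and the pointwise Hamiltonian inequalities, under both the reference and the original measure, if $\E|x_0|^{\gamma+1}<\infty$. Person-by-Person (PbP) optimality is enough. The diffusion coefficient may be controlled and degenerate, the action spaces need not be convex, and the information need not be nested.

{\bf (2)} We construct the adjoint processes and prove their uniqueness. They are square integrable if also $\E|x_0|^{2\gamma}<\infty$.

{\bf (3)} We show that two parts of the statement in \cite{CA} are false, and so cannot be proved as printed. First, \cite{CA} allows $\gamma=2$ with only $\E|x_0|^2<\infty$, whereas the exponents $3$ and $4$ given by {\bf (1)} and {\bf (2)} cannot be lowered. Second, convexity in the state does not make the conditions sufficient. We prove sufficiency when, in addition, the decisions do not affect the observation drift and the Hamiltonian satisfies a joint subgradient inequality.

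Apart from the moments of $x_0$, our necessary conditions use no hypothesis beyond those of \cite{CA}. The results of \cite{CA} on existence of optimal strategies and on regular strategies are neither used nor discussed.

Section~\ref{form} formulates the team problem, and Section~\ref{sol} collects routine estimates. Section~\ref{opt} contains the identity and the minimum principle. The counterexamples are in Section~\ref{ex}.

\section{Dynamic Team Problem with Relaxed Strategies}
\label{form}

Let $(\Omega,\F,\Pb)$ be the completed canonical space of three independent objects: an $\R^n$-valued initial state $x_0$, and standard Brownian motions $B=(B^1,\ldots,B^N)$ in $\R^k$ and $W$ in $\R^m$. Put $\Wb\tri(B,W)$, and let $\{\F_{0,t}\}$ be the augmented filtration of $(x_0,\Wb)$. Under the reference measure $\Pb$ the observations are $y^i(t)\tri\int_0^tD^{i,\frac12}\,dB^i$. The transpose is denoted by $*$. For a process $\xi$ we write
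\[
|\xi|_\infty\tri\sup_{t\le T}|\xi(t)|,\qquad |\xi|_2\tri\Big(\int_0^T|\xi(t)|^2dt\Big)^{1/2}.
\]
The space $L^2_\F(\Pb)$ consists of the progressively measurable $\xi$ with $\E|\xi|_2^2<\infty$.

Member $i$ has a compact action space $\A^i\subset\R^{d_i}$, and ${\cal M}_1(\A^i)$ is the set of probability measures on it. The information of this member at time $t$ is $I^i(t)$, where $I^i$ is a process with values in a Polish space, progressively measurable for the filtration of $(y^1,\ldots,y^N)$.

\begin{definition}[Admissible Relaxed Strategies]
The set $\U^i$ consists of the processes $u^i_t=\mu^i(t,I^i(t))$, where $\mu^i$ is a Borel map into ${\cal M}_1(\A^i)$. We put $\U\tri\times_{i=1}^N\U^i$.
\end{definition}

The basic case of \cite{CA} is the stopped path $I^i(t)=y^i(\cdot\wedge t)$. Then $\U^i$ is, up to $dt\times\Pb$-null sets, the set of all relaxed strategies which are progressively measurable for $y^i$. Other choices of $I^i$ give the delayed and nonnested structures of \cite{CA}. As in that paper, for $\nu=(\nu^1,\ldots,\nu^N)$ we set
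\[
f(t,x,\nu)\tri\int f(t,x,a)\,\nu^1(da^1)\cdots\nu^N(da^N),
\]
and likewise for $\sigma,h^i,\ell$. These expressions are affine in each $\nu^i$ separately.

\begin{assumptions}[Main Assumptions]
\label{ass}
All data are Borel measurable, and all bounds are uniform in $(t,x,a)$.
\begin{description}
\item[(A1)] The maps $f,\sigma,h^i,\ell,\varphi$ are continuously differentiable in $x$.
\item[(A2)] The maps $f_x,\sigma_x,h^i,h^i_x$, $D^{i,\frac12}$ and its inverse $D^{i,-\frac12}$ are bounded, and $|f(t,0,a)|+|\sigma(t,0,a)|\le K(t)$ with $K\in L^2[0,T]$.
\item[(A3)] $|\ell|+|\ell_x|+|\varphi|+|\varphi_x|\le C(1+|x|)^\gamma$ for some $\gamma\ge0$.
\item[(A4)] $\E|x_0|^s<\infty$ for some $s\ge\gamma+1$.
\end{description}
\end{assumptions}

Assumptions 1 and 4 of \cite{CA} imply {\bf (A1)--(A3)} with $\gamma=2$. If $\ell$ and $\varphi$ grow at most linearly, they imply {\bf (A1)--(A4)} with $\gamma=1$, $s=2$.

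Let $g\tri(D^{i,-\frac12}h^i)_{i\le N}$, a column vector in $\R^k$. For $u\in\U$, let $x^u$ be the strong solution of the Lipschitz equation (\ref{state}). Write $g^u(t)\tri g(t,x^u(t),u_t)$, and similarly $f^u,\sigma^u,\ell^u$. Define
\begin{equation}
\Lambda^u(t)\tri\exp\Big\{\int_0^t\la g^u,dB\ra-\frac12\int_0^t|g^u|^2d\tau\Big\},\qquad d\Pb^u\tri\Lambda^u(T)\,d\Pb. \label{Lam}
\end{equation}
Since $g$ is bounded, $\Lambda^u$ is a martingale, and $\Pb^u=\Pb$ on $\F_{0,0}$. Put $B^u\tri B-\int_0^\cdot g^udt$. By Girsanov's theorem, $(B^u,W)$ is a standard $\{\F_{0,t}\}$-Brownian motion under $\Pb^u$. Thus (\ref{state}) and (\ref{obs}) hold under $\Pb^u$, and $J(u)$ is defined by (\ref{J}).

\begin{problem}[Team and PbP Optimality]
A strategy $u^o\in\U$ is team optimal if $J(u^o)\le J(u)$ for all $u\in\U$. It is PbP optimal if $J(u^o)\le J(u^{-i,o},v)$ for all $i$ and $v\in\U^i$, where $(u^{-i,o},v)$ is $u^o$ with its $i$th component replaced by $v$.
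\end{problem}

Team optimal strategies are PbP optimal, so it is enough to prove the necessary conditions for the latter. A superscript $o$ will stand for $u^o$.

\section{Solutions of the Forward and Backward Equations}
\label{sol}

The estimates of this section are standard. We keep track of their dependence on $x_0$ by a weight. Put
\[
w\tri1+|x_0|,\qquad d\widetilde\Pb\tri\frac{w^s}{\E w^s}\,d\Pb .
\]
Under $\widetilde\Pb$, the process $\Wb$ is still a Brownian motion independent of $x_0$.

\begin{definition}[Order]
A family of random variables has order $b\ge0$ if, after division by $w^b$, it is bounded in $L^r(\widetilde\Pb)$ for every $r<\infty$.
\end{definition}

For bounded $x_0$ this just says that each moment is bounded. Orders add under multiplication. Moreover,
\begin{equation}
\mbox{a family of order at most $s$ is uniformly integrable under $\Pb$,} \label{UI}
\end{equation}
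because $\E\{|\xi|1_A\}=\E\{w^s\}\,\widetilde\E\{w^{-s}|\xi|1_A\}\le C\,\widetilde\Pb(A)^{1/2}$ and $\widetilde\Pb\ll\Pb$.

\begin{lemma}[Forward Equations]
\label{fwd}
Suppose Assumptions~\ref{ass} hold.
\begin{description}
\item[(1)] As $u$ ranges over $\U$, $|\Lambda^u|_\infty$ has order $0$ and $|x^u|_\infty$ has order $1$.
\item[(2)] Let $u^o\in\U$, $v\in\U^i$ and $u^\eps\tri(u^{-i,o},(1-\eps)u^{i,o}+\eps v)$. As $\eps$ ranges over $(0,1]$, $\eps^{-1}|x^{u^\eps}-x^o|_\infty$ has order $1$.
\end{description}
\end{lemma}

\begin{proof}
For $r\ge2$, $(\Lambda^u)^r$ is an exponential martingale times a uniformly bounded factor. Doob's inequality gives the first claim. Next, suppose $d\xi=b_1dt+b_2dW$ with $|b_1|+|b_2|\le C|\xi|+c(t)$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities, after stopping, give
\[
\widetilde\E|\xi|_\infty^r\le C_r\,\widetilde\E\{|\xi(0)|^r+|c|_2^r\}.
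\]
Apply this first to $\xi=x^u/w$ with $c=K$. Then apply it to $\xi=(x^{u^\eps}-x^o)/(\eps w)$ with $c=C(K+|x^o|/w)$, which is allowed because $f$ and $\sigma$ are affine in $\nu^i$.
\end{proof}

In particular, $J$ is finite. The next lemma is a special case of well-known results \cite{PP,EPQ}. We include the proof, since the adjoint processes are part of the theorem. It uses the martingale representation theorem \cite[Chapter III, Section 4]{JS}: in the augmented filtration of a Brownian motion and an independent initial variable, every martingale is its initial value plus a stochastic integral against that Brownian motion.

\begin{lemma}[Linear Backward Equations]
\label{bwd}
On a filtered probability space with a Brownian motion $\Wb$, consider
\[
dU=-\big(c(t)+L_t(U,V)\big)dt+V\,d\Wb,\qquad U(T)=\eta,
\]
where $c$ and the linear maps $L_t$ are progressively measurable, and $L$ is bounded.
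\begin{description}
\item[(1)] There is at most one solution $(U,V)\in L^2_\F$.
\item[(2)] Suppose the filtration is generated by $\Wb$ and an independent initial variable, and $|\eta|+|c|_2$ has all moments. Then there is a solution for which $|U|_\infty+|V|_2$ has all moments.
\end{description}
\end{lemma}

\begin{proof}
{\bf (1)} The difference of two solutions solves the equation with $c=0$, $\eta=0$, and the equation shows that $|U|_\infty\in L^2$. It\^o's rule and Young's inequality give $\E|U(t)|^2+\frac12\E\int_t^T|V|^2d\tau\le C\int_t^T\E|U|^2d\tau$. Now apply Gronwall's inequality.

{\bf (2)} Fix $r\ge2$, and give pairs on $[t_0,T]$ the norm $\|\,|U|_\infty+|V|_2\|_{L^r}$. For such a pair put $b=c+L(U,V)$. Let $M$ be the martingale with terminal value $\eta+\int_{t_0}^Tb\,dt$, and define $(U',V')$ by $dM=V'd\Wb$ and $U'=M-\int_{t_0}^\cdot b\,dt$. By the Doob and BDG inequalities, the norm of $(U',V')$ is at most $C_r\|\,|\eta|+\int_{t_0}^T|b|dt\|_{L^r}$. Applied to differences, this shows that $(U,V)\mapsto(U',V')$ has Lipschitz constant $C\sqrt{T-t_0}$, with $C$ independent of $\eta$ and $c$. So there is a fixed point on a short interval, and finitely many such intervals cover $[0,T]$. By {\bf (1)}, the solution does not depend on $r$.
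\end{proof}

\section{Team and PbP Optimality Conditions}
\label{opt}

\subsection{Hamiltonian System and Pay-Off Identity}

Fix any $u^o\in\U$. For $p\in\R^n$, a row vector $z\in\R^{1\times k}$ and $q\in\R^{n\times m}$, define
\[
\Hb(t,x,p,z,q,\nu)\tri\ell(t,x,\nu)+\la f(t,x,\nu),p\ra+{\rm tr}\big(q^*\sigma(t,x,\nu)\big)+z\,g(t,x,\nu).
\]
We abbreviate $H(t,x,\nu)\tri\Hb(t,x,p(t),z(t),q(t),\nu)$ and $H_x^o(t)\tri H_x(t,x^o(t),u^o_t)$. The adjoint processes $\Theta\tri(Y,p,z,\zeta,\kappa,q)$ solve
\begin{equation}
\begin{aligned}
dY&=-\ell^o\,dt+z\,dB^o+\zeta\,dW, & Y(T)&=\varphi(x^o(T)),\\
dp&=-H_x^o\,dt+\kappa\,dB^o+q\,dW,\qquad & p(T)&=\varphi_x(x^o(T)).
\end{aligned}
\label{adj}
\end{equation}
Up to the deterministic factors $D^{i,\frac12}$, they are the processes $(\Psi_1,\psi,q_{11},q_{12},\tilde\kappa_{21},\tilde q_{22})$ of \cite{CA}.

Substitute $dB^o=dB-g^odt$ in (\ref{adj}) and divide by $w^\gamma$. The result is a linear system with bounded coefficients, whose data have all moments under $\widetilde\Pb$. Lemma~\ref{bwd} provides a solution for which
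\begin{equation}
|(Y,p)|_\infty+|(z,\zeta,\kappa,q)|_2\quad\mbox{has order }\gamma. \label{ord}
\end{equation}
This is the solution used below. Uniformly in $\nu$, we have
\begin{equation}
\begin{aligned}
|H(t,x,\nu)|&\le C\big((1+|x|)^\gamma+|z|+(K(t)+|x|)(|p|+|q|)\big),\\
|H_x(t,x,\nu)|&\le C\big((1+|x|)^\gamma+|z|+|p|+|q|\big).
\end{aligned}
\label{Hbd}
\end{equation}

\begin{lemma}[Pay-Off Identity]
\label{id}
Suppose Assumptions~\ref{ass} hold. For any $u\in\U$, put $\Delta\tri x^u-x^o$ and
\[
\Gamma(t)\tri H(t,x^u,u_t)-H(t,x^o,u^o_t)-\la H_x^o,\Delta\ra+\la\kappa(g^u-g^o),\Delta\ra .
\]
Then
\begin{equation}
J(u)-J(u^o)=\E^u\Big\{\int_0^T\Gamma\,dt+\varphi(x^u(T))-\varphi(x^o(T))-\la\varphi_x(x^o(T)),\Delta(T)\ra\Big\}. \label{identity}
\end{equation}
\end{lemma}

\begin{proof}
Let $S(t)\tri\int_0^t\ell^ud\tau+Y(t)+\la p(t),\Delta(t)\ra$. Since $dB^o=dB^u+(g^u-g^o)dt$, It\^o's rule shows that the drift of $S$ under $\Pb^u$ is
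\[
\ell^u-\ell^o+z(g^u-g^o)+\la p,f^u-f^o\ra+{\rm tr}\big(q^*(\sigma^u-\sigma^o)\big)+\la\kappa(g^u-g^o)-H^o_x,\Delta\ra=\Gamma .
\]
By Lemma~\ref{fwd}, (\ref{ord}) and (\ref{Hbd}), the variable $\Lambda^u(T)\big(|S|_\infty+\int_0^T|\Gamma|dt\big)$ has order $\gamma+1$, so it is $\Pb$-integrable. The local martingale $S-\int_0^\cdot\Gamma dt$ is therefore a $\Pb^u$-martingale, and
\[
\E^uS(T)=\E Y(0)+\E^u\int_0^T\Gamma\,dt .
\]
For $u=u^o$ this reads $J(u^o)=\E Y(0)$. Inserting the terminal values of $Y$ and $p$ in $S(T)$ gives (\ref{identity}).
\end{proof}

We denote the change of the Hamiltonian due to a deviation of member $i$ by
\[
\delta^iH(t,\nu)\tri H\big(t,x^o(t),(u_t^{-i,o},\nu)\big)-H(t,x^o(t),u_t^o),\qquad\nu\in{\cal M}_1(\A^i).
\]

\subsection{Necessary Conditions Under the Reference Measure $\Pb$}

Under $\Pb$ the conditions are stated for the augmented state $X=(\Lambda,x)$. Let $\Psi=(\Psi_1,\Psi_2)\in\R\times\R^n$. Let $Q$ be a $(1+n)\times(k+m)$ matrix, with blocks $Q_{11},Q_{12},Q_{21},Q_{22}$. The augmented Hamiltonian and its adjoint equation are
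\begin{gather}
\Hc(t,X,\Psi,Q,\nu)\tri\Lambda\ell+\la f,\Psi_2\ra+{\rm tr}(Q_{22}^*\sigma)+\Lambda Q_{11}g, \nonumber\\
d\Psi=-\Hc_X(t,X^o,\Psi,Q,u^o_t)\,dt+Q\,d\Wb,\qquad
\Psi(T)=\big(\varphi(x^o(T)),\,\Lambda^o(T)\varphi_x(x^o(T))\big). \label{adjref}
\end{gather}
We define $\delta^i\Hc(t,\nu)$ along $(X^o,\Psi,Q)$ in the same way as $\delta^iH(t,\nu)$.

\begin{theorem}[Necessary Conditions under $\Pb$]
\label{main}
Suppose Assumptions~\ref{ass} hold, and $u^o\in\U$ is team optimal or PbP optimal.
\begin{description}
\item[(1)] Equation (\ref{adjref}) has exactly one solution with $w^{-\gamma}(\Psi,Q)\in L^2_\F(\Pb)$. If $s\ge2\gamma$, then $(\Psi,Q)\in L^2_\F(\Pb)$, so that it is the intensity of the square integrable semimartingale $\int_0^\cdot\Psi\,dt+\int_0^\cdot Q\,d\Wb$.
\item[(2)] For every $i$,
\begin{equation}
\E\int_0^T\delta^i\Hc(t,v_t)\,dt\ge0,\qquad\forall v\in\U^i. \label{VI}
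\end{equation}
Equivalently, $\sum_{i=1}^N\E\int_0^T\delta^i\Hc(t,u^i_t)\,dt\ge0$ for all $u\in\U$.
\item[(3)] For every $i$,
\begin{equation}
\E\big\{\delta^i\Hc(t,\nu)\,\big|\,I^i(t)\big\}\ge0,\qquad\forall\nu\in{\cal M}_1(\A^i),\ \mbox{a.e. }t,\ \Pb\mbox{-a.s.} \label{PW}
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
{\bf (1)} Set
\[
\Psi\tri(Y,\Lambda^op),\qquad Q\tri\begin{bmatrix}z&\zeta\\ \Lambda^o(\kappa+p\,g^{o,*})&\Lambda^oq\end{bmatrix}.
\]
Along these processes $\Hc_\Lambda=\ell^o+zg^o$, $\Hc_x=\Lambda^oH_x^o$, and
\begin{equation}
\delta^i\Hc(t,\nu)=\Lambda^o(t)\,\delta^iH(t,\nu). \label{link}
\end{equation}
The product rule gives $d(\Lambda^op)=-\Lambda^oH_x^odt+Q_{21}dB+Q_{22}dW$, so (\ref{adjref}) holds. By (\ref{ord}), $|(\Psi,Q)|_2^2$ has order $2\gamma$, and both integrability claims follow from (\ref{UI}). For uniqueness, divide (\ref{adjref}) by $w^\gamma$ and apply Lemma~\ref{bwd}, {\bf (1)}, first to the equation of $\Psi_1$ and then to that of $\Psi_2$. Each has bounded coefficients in its own unknowns.

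{\bf (2)} Take $u^\eps$ from Lemma~\ref{fwd} with $\eps=1/j$, $j=1,2,\ldots$, and put $\Delta^\eps\tri x^{u^\eps}-x^o$. Since $H$ is affine in $\nu^i$, we have $H(t,x^o,u_t^\eps)-H(t,x^o,u_t^o)=\eps\,\delta^iH(t,v_t)$. Hence (\ref{identity}) and the fundamental theorem of calculus in $x$ give
\begin{equation}
0\le\frac{J(u^\eps)-J(u^o)}{\eps}=\E\Big\{\Lambda^{u^\eps}(T)\Big(\int_0^T\delta^iH(t,v_t)\,dt+R_\eps\Big)\Big\},\qquad
|R_\eps|\le\frac{|\Delta^\eps|_\infty}{\eps}\,\rho_\eps, \label{quot}
\end{equation}
where
\begin{align*}
\rho_\eps\tri{}&\int_0^1\big|\varphi_x(x^o(T)+\lambda\Delta^\eps(T))-\varphi_x(x^o(T))\big|\,d\lambda\\
&+\int_0^T\!\!\int_0^1\big|H_x(t,x^o+\lambda\Delta^\eps,u_t^\eps)-H_x^o\big|\,d\lambda\,dt+\int_0^T|\kappa|\,|g^{u^\eps}-g^o|\,dt .
\end{align*}

By Lemma~\ref{fwd}, $\sum_j\widetilde\E\{w^{-2}|\Delta^{1/j}|_\infty^2\}<\infty$, so $|\Delta^\eps|_\infty\to0$ a.s. Also, $u^\eps_t\to u^o_t$ in total variation, and $|g^{u^\eps}-g^o|\le C(|\Delta^\eps|+\eps)$. By {\bf (A1)} and (\ref{Hbd}), dominated convergence along each path gives $\rho_\eps\to0$ a.s. Since $|\Delta^\eps|_\infty/\eps$ is bounded in probability, $R_\eps\to0$ in probability. It\^o's isometry, applied to the exponent in (\ref{Lam}), gives $\Lambda^{u^\eps}(T)\to\Lambda^o(T)$ in probability.

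The family $\rho_\eps$ has order $\gamma$, so the variables inside the expectation in (\ref{quot}) have order $\gamma+1$. By (\ref{UI}) we may pass to the limit:
\begin{equation}
0\le\E\Big\{\Lambda^o(T)\int_0^T\delta^iH(t,v_t)\,dt\Big\}=\E\int_0^T\delta^i\Hc(t,v_t)\,dt. \label{lim}
\end{equation}
The equality uses (\ref{link}) and the martingale property of $\Lambda^o$. Adding over $i$ gives the summed form. Conversely, the summed form with $u=(u^{-i,o},v)$ is (\ref{VI}).

{\bf (3)} Fix $\nu$. Under the finite measure $dt\times\Pb$, let $c(t,I^i(t))$, with $c$ Borel, be the conditional expectation of $\delta^i\Hc(t,\nu)$ given $(t,I^i(t))$. For a.e. $t$ it is a version of the left side of (\ref{PW}). To see this, test against sets $\{t\in E,\ I^i(t)\in G\}$, with $E$ Borel and $G$ in a countable generating algebra.

Put $v_t=\nu$ where $c(t,I^i(t))<0$, and $v_t=u_t^{i,o}$ elsewhere. Then $v\in\U^i$, and (\ref{VI}) becomes
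\[
\E\int_0^T\min\{c(t,I^i(t)),0\}\,dt\ge0 .
\]
Hence $c(t,I^i(t))\ge0$ almost everywhere.
\end{proof}

\begin{remark}
The null set in (\ref{PW}) can be chosen independently of $\nu$. Take Borel versions of the processes, and disintegrate $dt\times\Pb$ with respect to $(t,I^i(t))$. Since (\ref{Hbd}) gives an integrable bound uniform in $\nu$, this yields a version $c(t,\iota,\nu)$ which is jointly Borel. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, a Borel subset of a product of Polish spaces has a universally measurable selector on its projection. Apply this to $\{c<0\}$, and modify the selector $\nu(t,\iota)$ and its domain on a null set to make them Borel. Using it in place of $\nu$ in the last step shows that the projection is null.
\end{remark}

\subsection{Optimality Conditions Under the Original Measure $\Pb^{o}$}

\begin{theorem}[Necessary Conditions under $\Pb^o$]
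\label{orig}
Suppose Assumptions~\ref{ass} hold, and $u^o\in\U$ is team optimal or PbP optimal.
\begin{description}
\item[(1)] System (\ref{adj}) has exactly one solution with $w^{-\gamma}\Theta\in L^2_\F(\Pb^o)$. If $s\ge2\gamma$, then $\Theta\in L^2_\F(\Pb^o)$.
\item[(2)] For every $i$,
\begin{equation}
\E^o\int_0^T\delta^iH(t,v_t)\,dt\ge0,\qquad\forall v\in\U^i. \label{VIo}
\end{equation}
Equivalently, $\sum_{i=1}^N\E^o\int_0^T\delta^iH(t,u^i_t)\,dt\ge0$ for all $u\in\U$.
\item[(3)] For every $i$,
\begin{equation}
\E^o\big\{\delta^iH(t,\nu)\,\big|\,I^i(t)\big\}\ge0,\qquad\forall\nu\in{\cal M}_1(\A^i),\ \mbox{a.e. }t,\ \Pb^o\mbox{-a.s.} \label{PWo}
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
The variable $\Lambda^o(T)|\Theta|_2^2$ has order $2\gamma$, which gives the integrability claims. Uniqueness is Lemma~\ref{bwd}, {\bf (1)}, for the $\Pb^o$-Brownian motion $(B^o,W)$. Inequality (\ref{VIo}) is (\ref{lim}). Finally, by (\ref{link}) and Bayes' rule, the left side of (\ref{PW}) is the left side of (\ref{PWo}) multiplied by $\E\{\Lambda^o(t)|I^i(t)\}>0$.
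\end{proof}

The identity also gives a sufficiency statement. The proof of sufficiency in \cite{CA} evaluates both pay-offs under one measure, and it uses the inequality {\bf (S2)} below. Convexity in $x$ justifies neither step, so we state hypotheses that do.

\begin{corollary}[Sufficient Conditions]
\label{suf}
Suppose Assumptions~\ref{ass} hold, $\varphi$ is convex, and $u^o\in\U$ satisfies (\ref{VIo}) for every $i$. Suppose also the following.
\begin{description}
\item[(S1)] For every $u\in\U$, $g^u=g^o$ holds $dt\times\Pb$-a.e.
\item[(S2)] For a.e. $(t,\omega)$ and all $x$ and $\nu=(\nu^1,\ldots,\nu^N)$,
\[
H(t,x,\nu)-H(t,x^o(t),u_t^o)\ge\la H_x^o(t),x-x^o(t)\ra+\sum_{i=1}^N\delta^iH(t,\nu^i).
\]
\end{description}
Then $u^o$ is team optimal.
\end{corollary}

\begin{proof}
By {\bf (S1)}, $\Pb^u=\Pb^o$ and the last term of $\Gamma$ vanishes. By (\ref{identity}), {\bf (S2)} and the convexity of $\varphi$, we get $J(u)-J(u^o)\ge\sum_i\E^o\int_0^T\delta^iH(t,u_t^i)\,dt\ge0$.
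\end{proof}

\section{Sharpness of the Assumptions}
\label{ex}

The examples below satisfy Assumptions 1 and 4 of \cite{CA}. In all of them the observations are scalar, $D^{i,\frac12}=1$, $\sigma=0$ and $I^i(t)=y^i(\cdot\wedge t)$.

\begin{example}[Square Integrability Needs a Fourth Moment]
Let $n=1$, $f=h^i=\ell=0$, $\varphi(x)=x^2$ and $\E x_0^2<\infty$. Every strategy is optimal. A solution of (\ref{adjref}) in $L^2_\F(\Pb)$ has a square integrable terminal value. Since $\Psi_1(T)=x_0^2$, there is no such solution unless $\E x_0^4<\infty$.
\end{example}

\begin{example}[The Hamiltonian Inequalities Need a Third Moment]
Here member 1 is rewarded for an action which degrades the observation of member 2. Let $N=n=2$, $T=3$ and $\varphi=0$. The actions are $a\in[0,1]$ for member 1 and $b\in[-1,1]$ for member 2. Let $\pi$ be a smooth function with $\pi(x)={\rm sgn}\,x$ for $|x|\ge1$, and set
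\begin{gather*}
f=\big(0,\ a\,x_1 1_{[0,1]}(t)\big),\qquad h^1=0,\qquad h^2=\frac{\pi(x_1)}{1+x_2^2}\,1_{(1,2]}(t),\\
\ell=-\tfrac12a\,1_{[0,1]}(t)-b\,x_1|x_1|\,1_{(2,3]}(t).
\end{gather*}
The initial state is $(\theta\xi,0)$, where $\theta$ is a fair sign, independent of $\xi$, and $\Pb(\xi>r)=r^{-3}$ for $r\ge1$. Thus {\bf (A1)--(A3)} hold with $\gamma=2$, and $\E|x_0|^s<\infty$ for every $s<3$.

Put $\eta\tri y^2(2)-y^2(1)$. Let $u^o$ play $a=0$ throughout, $b=0$ on $[0,2]$, and $b={\rm sgn}\,\eta$ on $(2,3]$. We claim that $u^o$ is team optimal.

For $u\in\U$, define
\[
\alpha\tri\int_0^1\!\!\int a\,u_t^1(da)\,dt\in[0,1],\qquad\beta\tri\int_2^3\!\!\int b\,u_t^2(db)\,dt\in[-1,1].
\]
Then $J(u)=-\E^u\{\alpha/2+\xi^2\theta\beta\}$. Under $\Pb^u$ the objects $\theta,\xi,y^1,B^{2,u}$ are independent, and $\alpha$ is a function of $y^1$. The drift of $y^2$ is $\theta\mu1_{(1,2]}$, with $\mu\tri(1+\alpha^2\xi^2)^{-1}$. Given $(\xi,y^1,y^2)$, the odds of $\theta=1$ against $\theta=-1$ are $\exp(2\mu\eta)$, so the conditional mean of $\theta$ has the sign of $\eta$. Hence
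\[
\E^u\{\theta\beta\,|\,\xi,y^1\}\le\E^u\{\theta\,{\rm sgn}\,\eta\,|\,\xi,y^1\}=e(\mu),
\]
where $e(\mu)$ is the standard Gaussian measure of $[-\mu,\mu]$. For $u^o$ equality holds, with $\mu=1$. In general, $\mu\le\frac12$ on $\{\alpha\xi\ge1\}$, and $\E^u\{\xi^21_{\{\alpha\xi\ge1\}}|y^1\}=3\alpha$. Since $e(1)-e(\frac12)>\frac16$, we obtain
\[
J(u)-J(u^o)\ge\Big(3\big(e(1)-e(\tfrac12)\big)-\tfrac12\Big)\E^u\alpha\ge0 ,
\]
which proves the claim.

The construction and uniqueness of the adjoint processes in the weighted class did not use $s\ge\gamma+1$, so they apply here with $s=2$. Along $u^o$ we have $x_2=0$, where the $x_2$-derivatives of all coefficients vanish. The second component $p_2$ of $p$ thus has zero drift and zero terminal value, and so $p_2=0$. Consequently, for the point mass at $a=1$,
\[
\delta^1H(t,\delta_1)=p_2(t)\,x_1-\tfrac12=-\tfrac12,\qquad t\in[0,1].
\]
All of (\ref{VI}), (\ref{PW}), (\ref{VIo}) and (\ref{PWo}) fail at this team optimum.
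\end{example}

\begin{example}[Convexity in the State Is Not Sufficient]
According to \cite[Theorem 5 and Corollary 2]{CA}, condition (\ref{PWo}) implies team and PbP optimality whenever $\Hb$ and $\varphi$ are convex in $x$. Let $n=T=1$, $x_0=0$, $h^i=\varphi=0$ and $\A^i=[0,1]$.

First take $N=1$, $f=a$ and $\ell=a(1-3x)$, so that $\Hb$ is affine in $x$. For the strategy $a\equiv0$ the adjoint processes vanish, and $\delta^1H(t,\nu)=\int a\,\nu(da)\ge0$. Its pay-off is $0$, while that of $a\equiv1$ is $-\frac12$. So (\ref{PWo}) does not imply even PbP optimality.

Next take $N=2$, $f=0$ and $\ell=a+b-3ab$. The constant strategy $(0,0)$ is PbP optimal with pay-off $0$, while $(1,1)$ has pay-off $-1$. So under the same convexity conditions PbP optimality does not imply team optimality.
\end{example}

\section{Conclusions and Future Work}

Under Assumptions~\ref{ass}, the necessary conditions for team and PbP optimality follow from the identity (\ref{identity}), one limit, and one test strategy. The identity is short because it is computed under the measure of the competing strategy. The same calculation identifies the moments required of the initial state, and these are sharp for pay-offs of quadratic growth. Two questions are left aside.

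\begin{description}
\item[(F1)] Boundedness of the $h^i$ gives all moments of $\Lambda^u$ and makes the coefficients of (\ref{adj}) bounded. Linear observations would need other integrability arguments.
\item[(F2)] Corollary~\ref{suf} excludes signaling through the observations. Without {\bf (S1)}, a sufficient condition based on (\ref{identity}) must control both the term $\la\kappa(g^u-g^o),\Delta\ra$ and the change from $\Pb^o$ to $\Pb^u$.
\end{description}

\end{document}
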